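# The Smallest Symmetry Groups that Almost Determine the Shapley Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kubena and Franek showed that, for $n>6$ players, symmetry under a permutation group $G$ singles out the Shapley value among quasi-values only if $|G|\ge n!/2$. We determine how far this order drops if the quasi-values are monotone and a polynomially small error is allowed. We require that, for each fixed $k$, every monotone $G$-symmetric quasi-value be within $O(n^{-c_k})$ of the Shapley value on the unanimity games of all coalitions of size at most $k$, where $c_k>0$. The Ree groups ${}^2G_2(q)$, acting on $n=q^3+1$ players, have this property, and their order is $(1+o(1))n^{7/3}$.

Using the classification of finite simple groups, we show that no sequence of smaller groups has the property.

## 1 Introduction

A value of cooperative games divides the profit of the grand coalition among the players. The Shapley value [18] is the only one that is linear, efficient, pays nothing to null players and is symmetric under all permutations. A rule with the first three properties is a *quasi-value*. Kubena and Franek [11] asked for which groups $G\le S_n$ the Shapley value is the only $G$-symmetric quasi-value. They called these groups *supertransitive* and proved that, for $n>6$, only $A_n$ and $S_n$ qualify.

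For any other group, the symmetric quasi-values form an affine space of positive dimension, so some of them are arbitrarily far from the Shapley value. An approximate version of the question therefore needs a further axiom. We use monotonicity, which by Weber's theorem [19] means that the players receive their marginal contributions in a random order.

Two lines of earlier work concern such orders. A random order gives the Shapley value exactly when its reverse is min-wise independent in the sense of [5]. Cameron and Spiga [6] classified the groups that force this property on all coalitions of size at most $k$, for $k\geq 3$. Once $k$ and $n$ are large, again only $A_n$ and $S_n$ remain. On infinite sets, many groups admit a unique invariant random order [1, 9]. The general theorem of Jahel and Tsankov [9] assumes that fixing finitely many points leaves all other points with infinite orbits. In the groups used here, by contrast, a bounded number of points determines the whole permutation.

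We call a sequence of groups *almost supertransitive* if it determines the monotone quasi-values up to a polynomially small error on unanimity games of bounded size. We prove that the least order of such groups is, for large $n$,
$$n(n-1)\big((n-1)^{1/3}-1\big)\sim n^{7/3}.$$
More precisely, this is a lower bound for all large members of any such sequence, and the Ree groups attain it at the degrees $n=3^{6m+3}+1$. They are isolated: every almost supertransitive sequence of order $o(n^{124/53})$ eventually consists of groups containing them. We know of no earlier almost supertransitive sequence other than the alternating and symmetric groups. The lower bound uses the polynomial rate, and we do not decide whether smaller groups can give slower convergence.

The analysis of the Ree groups adapts several tools of additive combinatorics. These are PET induction [2, 14], Peluse's degree lowering [15] in the form of Peluse and Prendiville [16], characters that vary from coset to coset as in Kuca [12], and Gowers's use of quasirandomness [8]. The lower bound uses the classification of finite simple groups and a theorem of Larsen and Pink [13].

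Section 2 contains the definitions. Section 3 proves the two main theorems. Section 4 gives examples and consequences for games with nonnegative dividends. Two group-theoretic lemmas needed for Theorem 2 are proved in the Appendix.

## 2 Definitions and notation

### 2.1 Cooperative games

Let $\Omega$ be a set of $n$ players. A *game* is a function $v:2^\Omega\to\mathbb R$ with $v(\emptyset)=0$. A *quasi-value* is a linear map $\varphi$ from games to $\mathbb R^\Omega$ such that $\sum_i\varphi_i(v)=v(\Omega)$, and $\varphi_i(v)=0$ whenever $v(S\cup\{i\})=v(S)$ for all $S$. It is *$G$-symmetric* if it commutes with the action of $G\le S_\Omega$. It is *monotone* if $\varphi(v)\ge0$ whenever $v$ is nondecreasing under inclusion.

For $\emptyset\ne R\subseteq\Omega$, the *unanimity game* $u_R$ is the indicator of the coalitions containing $R$. As in [11], we describe $\varphi$ by the matrix $a_{iR}=\varphi_i(u_R)$. Symmetry means $a_{gi,gR}=a_{iR}$ for $g\in G$. The Shapley value $\mathrm{Sh}$ has $a_{iR}=1/|R|$ for $i\in R$.

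By [19], the monotone quasi-values are exactly those for which $a_{iR}$ is the probability that $i$ is the last member of $R$ in some random order of $\Omega$. Averaging over $G$ shows that the monotone $G$-symmetric ones are the convex combinations of the matrices
$$a^\tau_{iR}=\Pr_{g\in G}\Big[\tau(gi)=\max_{x\in R}\tau(gx)\Big],\tag{1}$$
where $\tau:\Omega\to\{1,\dots,n\}$ is a bijection. Averages and probabilities over finite sets are uniform unless stated otherwise.

**Definition 1.** Let $\varepsilon_k(G)$ be the maximum of $\big|a_{iR}-1/|R|\big|$ over all monotone $G$-symmetric quasi-values and all $i\in R$ with $|R|\le k$. A sequence of permutation groups of degrees $n\to\infty$ is *almost supertransitive* if for each $k$ there is $c_k>0$ with $\varepsilon_k(G)=O_k(n^{-c_k})$.

### 2.2 Group theory

Let $q=3^{2m+1}\ge27$, $\mathbb F=\mathbb F_q$ and $\theta=3^{m+1}$, so that $(a^\theta)^\theta=a^3$ on $\mathbb F$. Let $U=\mathbb F^3$ with the product
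$$(a,b,c)(x,y,z)=(a+x,\ b+y+ax^\theta,\ c+z+ay-bx-ax^{\theta+1}),\tag{2}$$
and denote its identity by $1$. The maps $\delta_t(a,b,c)=(ta,t^{\theta+1}b,t^{\theta+2}c)$, $t\in\mathbb F$, are endomorphisms of $U$.

A *twisted polynomial* is a polynomial in $a,b,c,a',b',c'$, evaluated on $U$ by putting $a'=a^\theta$, $b'=b^\theta$, $c'=c^\theta$. We give $a,b,c$ the weights $1,\ 1+\sqrt3,\ 2+\sqrt3$. A primed variable has $\sqrt3$ times the weight of the unprimed one.

The *Ree group* ${}^2G_2(q)$ has order $q^3(q^3+1)(q-1)$ and acts 2-transitively on $\Omega=U\cup\{\infty\}$. We use two facts from Tits's description of this action, proved in [7].

- **(R1)** The stabilizer $B$ of $\infty$ consists of the maps $u\mapsto u_0\delta_t(u)$ with $u_0\in U$ and $t\ne0$.
- **(R2)** Some element $\iota$ exchanges $1$ and $\infty$, and for $u\ne1$ the first coordinate of $\iota(u)$ is $V(u)/W(u)$. Here $V$ and $W$ are nonzero twisted polynomials, homogeneous of weights $3+2\sqrt3$ and $4+2\sqrt3$, and $W(u)\ne0$ for all $u\ne1$.

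Inversion in $U$ negates the first coordinate and preserves weights, so these facts hold whether translations are written on the left or on the right.

## 3 Order of almost supertransitive groups

A quantity is *negligible* if it is $O(n^{-c})$ for some $c>0$. The constants may depend on the number $k$ of players under consideration and on the sequence of groups. They never depend on the particular players or functions. A *bounded* function is a complex function of modulus at most $1$.

### 3.1 The Ree groups

**Theorem 1.** *Let $G={}^2G_2(q)$ act on $n=q^3+1$ players. For each fixed $k$, all distinct $x_1,\dots,x_k\in\Omega$ and all bounded functions $f_1,\dots,f_k$ on $\Omega$, the difference*
$$\mathbb E_{g\in G}\prod_i f_i(gx_i)-\prod_i\mathbb Ef_i\tag{3}$$
*is negligible. Consequently, the Ree groups are almost supertransitive.*

We may assume $k\ge2$. Let $(y_1,\dots,y_k)$ be $(gx_1,\dots,gx_k)$ conditioned on having no entry $\infty$. This discards an event of probability at most $k/n$, and the resulting distribution is $B$-invariant.

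For $0\le\ell\le3$, let $U_\ell$ be the quotient of $U$ given by the first $\ell$ coordinates. For functions on $U_\ell$ put
$$\Lambda(f_1,\dots,f_k)=\mathbb E\prod_i f_i(y_i),$$
with each $y_i$ projected to $U_\ell$. We prove the following statement by induction on $\ell$.

> $(M_\ell)$ For bounded functions on $U_\ell$, the difference $\Lambda(f_1,\dots,f_k)-\prod_i\mathbb Ef_i$ is negligible.

The case $\ell=0$ is trivial. Fix $\ell\ge1$ and assume $(M_{\ell-1})$. Let $Z\cong(\mathbb F,+)$ be the kernel of $U_\ell\to U_{\ell-1}$, which is central. Write $\partial_wf(u)=f(wu)\overline{f(u)}$, and $\partial_h=\partial_{h_1}\cdots\partial_{h_s}$ for $h\in Z^s$. The Gowers norms along $Z$ are defined by
$$\|f\|_s^{2^s}=\mathbb E_{u\in U_\ell}\,\mathbb E_{h\in Z^s}\,\partial_hf(u).$$

**Lemma 1.** *There are $s\ge2$ and $C$, depending only on $k$ and $\ell$, such that for all bounded $f_1,\dots,f_k$ and each $i$,*
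$$|\Lambda(f_1,\dots,f_k)|^C\le C(\|f_i\|_s+1/q).$$

*Proof.* We take $i=1$.

*Polynomial maps.* Write $t'=t^\theta$ and $\mu_1=t$, $\mu_2=tt'$, $\mu_3=t^2t'$. The six monomials in $t,t'$ dividing $\mu_3$ are linearly independent functions on $\mathbb F$. Let $P_j$ be the set of maps $p:\mathbb F\to U_\ell$ whose $i$-th coordinate, for each $i\le\ell$, is a linear combination of monomials that divide $\mu_i$ and have total degree at most $i-j$.

By (2), each $P_j$ is a group under pointwise multiplication. It is invariant under the shifts $S_hp(t)=p(t+h)$. The group $P_\ell$ consists of the constants in $Z$, and $P_{\ell+1}$ is trivial. For $p=(a,b,c)$, the map $d_hp=p^{-1}S_hp$ has coordinates
$$x=S_ha-a,\qquad y=S_hb-b-ax^\theta,\qquad z=S_hc-c-ay+bx+ax^{\theta+1},\tag{4}$$
of which we keep the first $\ell$. Thus $d_hP_j\subseteq P_{j+1}$.

For $0\le j<\ell$ and $p\in P_j$, let $\lambda_j(p)$ be the coefficient of $\mu_\ell/t^j$ in the last coordinate of $p$. Formulas (2) and (4) give three facts.

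(a) The function $\lambda_j$ is constant on the double cosets of $P_{j+1}$ in $P_j$. For $j\ge1$ it is a homomorphism.

(b) If $j\le\ell-2$, then $\lambda_{j+1}(d_hp)=\pm\lambda_j(p)h$, with a sign depending only on $j$ and $\ell$. In the case $\ell=3$, $j=0$, the contributions of $-ay$ and $bx$ to the coefficient of $tt'$ cancel.

(c) If $j=\ell-1$, then $d_hp$ is the constant $L_p(h)=\alpha h+\beta h^\theta\in Z$, where $\alpha t+\beta t'$ is the nonconstant part of the last coordinate of $p$. The additive map $L_p$ depends only on the double coset of $p$. If $\lambda_j(p)\neq0$, its kernel has at most three elements, because the ratio of two nonzero roots is fixed by $\theta$ and so lies in $\mathbb F_3$.

*Removing factors.* A *system* is a list of *factors* $(f,p)$ with $f$ bounded and $p\in P_0$. Its average is $\mathbb E_{u,t}\prod f(up(t))$.

A *step* is the following operation. Choose a factor, the *pivot*, with map $p_*$. Substitute $up_*(t)^{-1}$ for $u$ and apply the Cauchy–Schwarz inequality in $u$. This removes the pivot, together with any other chosen factors having the same map. Each remaining factor $(f,p)$ is replaced by its two *children*
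$$(\bar f,Q)\quad\text{and}\quad(f,S_hQ),\qquad Q=p_*^{-1}p.$$
The squared modulus of the old average is at most the mean over $h\in\mathbb F$ of the modulus of the new one. Note that
$$\text{if }p_*^{-1}p\in P_j,\text{ then both children have maps in }p_*^{-1}pP_{j+1}.\tag{5}$$

We claim that $r$ factors whose maps lie in one left coset of $P_j$ can be removed, with all their descendants, by a schedule of steps depending only on $j,r,\ell$. Only these factors and their descendants serve as pivots.

For $j=\ell+1$ the maps are equal and one step suffices. For smaller $j$, (5) shows that all descendants stay in one coset of $P_j$, and that the descendants of any single factor stay in one coset of $P_{j+1}$. So we use the schedules for $j+1$ to remove the first factor, then the descendants of the second, and so on. This proves the claim by downward induction.

*Keeping one factor.* Call a system *$j$-good* if it has a distinguished factor $(f,p_1)$ with $f\in\{f_1,\bar f_1\}$, and the map $p$ of every other factor satisfies $p^{-1}p_1\in P_j$ and $\lambda_j(p^{-1}p_1)\ne0$.

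Remove all the other factors of a $j$-good system, in $s$ steps with parameters $h_1,\dots,h_s$. The remaining maps are $\tilde p\,r_\omega$, $\omega\in\{0,1\}^s$, where $\tilde p$ is the descendant of $p_1$ that was never shifted. The maps $r_\omega\in P_{j+1}$ are given by
$$r_\emptyset=1,\qquad r_{\omega0}=r_\omega,\qquad r_{\omega1}=d_{h_e}Q_e\cdot S_{h_e}r_\omega\quad(\omega\in\{0,1\}^{e-1}),$$
where $Q_e$ is the unshifted descendant after step $e$. By (5), $Q_e\in P_{j+1}\,p^{-1}p_1\,P_{j+1}$, where $p$ is the ancestor of the $e$-th pivot. This double coset does not depend on the parameters.

If $j\le\ell-2$, facts (a) and (b) give $\lambda_{j+1}(r_\omega)=\sum_e\omega_e\kappa_eh_e$ with constants $\kappa_e\ne0$. Hence the new system, with $\tilde p$ distinguished, is $(j+1)$-good except with probability at most $2^s/q$.

If $j=\ell-1$, fact (c) gives $r_\omega=\sum_e\omega_eL_e(h_e)\in Z$, for fixed additive maps $L_e$ with kernels of size at most three. The mean modulus of the final average is then at most
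$$3^s\,\mathbb E_{w\in Z^s}\big|\mathbb E_u\partial_wf_1(u)\big|\le3^s\|f_1\|_{s+1}^{2^s}.$$

Finally, by $B$-invariance, $\Lambda$ is within $O(1/q)$ of the expected average of the system with factors $(f_i,\ t\mapsto\delta_t(y_i))$. This system is $0$-good unless the $\ell$-th coordinate of some $y_i^{-1}y_1$, $i\ne1$, vanishes. By 2-transitivity, that has probability $O(1/q)$. We apply the stages $j=0,\dots,\ell-1$ in turn and combine them by Jensen's inequality. $\square$

Call $f$ *balanced* if it has mean zero on each coset of $Z$. Call it an *eigenfunction* if $f(zu)=\chi(\bar u)(z)f(u)$ for all $z\in Z$, where the character $\chi(\bar u)$ of $Z$ may depend on the coset $\bar u=Zu$. For a balanced eigenfunction, all these characters can be taken nontrivial.

**Lemma 2.** *If $f_1,\dots,f_k$ are bounded eigenfunctions and one of them is balanced, then $\Lambda(f_1,\dots,f_k)$ is negligible.*

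*Proof.* Let $f_1$ be balanced, and let $\psi(x)=e^{2\pi\sqrt{-1}\,\mathrm{Tr}(x)/3}$ be the standard character of $\mathbb F$.

*The case $\ell=1$.* We may take $f_i(a)=\psi(\xi_ia)$ with $\xi_1\ne0$. By translation invariance, $\Lambda=0$ unless $\sum\xi_i=0$, which we now assume. Averaging over the maps $\delta_t$ gives
$$|\Lambda|\le\Pr\Big[\sum_i\xi_i\,a(y_i)=0\Big]+\frac1{q-1},$$
where $a(\cdot)$ is the first coordinate. The event on the right is $B$-invariant.

By 2-transitivity we may assume that $x_1=1$ and all $x_i\in U$. A uniform element of $G\setminus B$ has the form $x\mapsto b\,\iota(ux)$, with $b\in B$ and $u\in U$ uniform. By (R2), it suffices to show that the twisted polynomial
$$\sum_i\xi_iV(ux_i)\prod_{j\ne i}W(ux_j)\tag{6}$$
vanishes for a negligible fraction of $u\in U$.

The terms with $i\ne1$ are multiples of $W(u)$, so their monomials have weight at least $4+2\sqrt3$. The part of (6) of weight $3+2\sqrt3$ is therefore $\xi_1V(u)\prod_{j\ne1}W(x_j)\neq0$. Thus (6) is a nonzero polynomial of degree $O_k(1)$ in six variables. For large $q$, substituting the $\theta$-th powers keeps its monomials distinct and gives a nonzero polynomial in $a,b,c$ of degree $O_k(\theta)$. By the Schwartz–Zippel lemma, it vanishes with probability $O_k(\theta/q)=O_k(q^{-1/2})$.

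*The case $\ell\ge2$ with constant characters.* We first show that an irreducible representation of $U_\ell$ that is nontrivial on $Z$ has degree $d\ge\sqrt{q/3}$. Let $Z$ act by $\psi(\xi\,\cdot)$ with $\xi\ne0$. The character of the representation vanishes at $u$ whenever $u$ is conjugate to some $zu$ with $\psi(\xi z)\ne1$.

Let $a$ be the first coordinate of $u$. For $\ell=3$, conjugation by the elements $(0,y,0)$ yields every $z=2ay$, so the character vanishes unless $a=0$. For $\ell=2$, conjugation yields every $z=ax^\theta-xa^\theta$. Here $\psi(\xi z)=\psi((\xi a-\xi^\theta a^3)x^\theta)$, so the character vanishes for all but three values of $a$. Its mean square is $1$, which gives $1\le3d^2/q$.

Now suppose that the character of each $f_i$ is the same on all cosets, and nontrivial for $f_1$. Decompose $f_1$ orthogonally into irreducible components under left translation. The Schur relations and the triangle inequality give
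$$\mathbb E_{w\in U_\ell}|\mathbb E\,\partial_wf_1|\le(3/q)^{1/4}.$$
By translation invariance and Cauchy–Schwarz,
$$|\Lambda(f_1,\dots,f_k)|^2\le\mathbb E_y\Big|\mathbb E_u\prod_if_i(uy_i)\Big|^2=\mathbb E_{w\in U_\ell}\Lambda(\partial_wf_1,\dots,\partial_wf_k).$$
Each $\partial_wf_i$ is $Z$-invariant. By $(M_{\ell-1})$, the right side is negligible.

*The case $\ell\ge2$ in general.* Let $\delta>0$ be a negligible bound both for the previous case and for the error in $(M_{\ell-1})$. Put $\eta=\delta^{1/2k}$. Averaging over $Z$ shows that $\Lambda$ is unchanged if we insert the indicator of the event $E=\{\prod_i\chi_i(\bar y_i)=1\}$.

Call a character *rare for $j$* if $\chi_j$ takes this value on at most an $\eta$-fraction of the cosets. We have $1_E=\mathbb E_{z\in Z}\prod_i\chi_i(\bar y_i)(z)$. So by $(M_{\ell-1})$, the probability that $E$ holds and $\chi_j(\bar y_j)$ is rare for $j$ is within $\delta$ of its value for independent uniform $\bar y_i$. That value is at most $\eta$.

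The rest of $\Lambda$ splits into at most $\eta^{-k}$ terms, by restricting each $f_i$ to the cosets carrying one character that is not rare. Each term falls under the previous case. Hence $|\Lambda|\le k(\eta+\delta)+\eta^{-k}\delta$, which is negligible. $\square$

We next use the box form of the Cauchy–Schwarz inequality. If $b_e$ is a bounded function on $Z^s$ that does not depend on the $e$-th coordinate, then
$$\Big|\mathbb E_hK(h)\prod_{e=1}^sb_e(h)\Big|^{2^s}\le\mathbb E_{h^0,h^1\in Z^s}\prod_{\omega\in\{0,1\}^s}\mathcal C^{|\omega|}K(h^\omega).\tag{7}$$
Here $\mathcal C$ is complex conjugation and $h^\omega=(h_1^{\omega_1},\dots,h_s^{\omega_s})$.

**Lemma 3.** *If $f_1,\dots,f_k$ are bounded and one of them is balanced, then $\Lambda(f_1,\dots,f_k)$ is negligible.*

*Proof.* We use induction on the number of $f_i$ that are not eigenfunctions, starting from Lemma 2. Suppose that $f_1$ is not an eigenfunction. Its average over $Z$ is one, and contributes negligibly by induction: either this average is zero, or another $f_i$ is balanced. After subtracting it and halving, we may assume that $f_1$ is balanced.

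Put
$$D(u)=\mathbb E_y\prod_{i\ge2}f_i(uy_1^{-1}y_i),\qquad F(u)=\tfrac12\big(D(u)-\mathbb E_{z\in Z}D(zu)\big).$$
Translation invariance gives $\Lambda(f,f_2,\dots,f_k)=\mathbb E\,fD$ for every $f$. Therefore
$$\Lambda(f_1,\dots,f_k)=2\,\mathbb Ef_1F,\qquad\Lambda(\bar F,f_2,\dots,f_k)=2\,\mathbb E|F|^2.$$
By Lemma 1, it suffices to prove that $\|F\|_s$ is negligible for each fixed $s\ge2$.

We can write $F=\mathbb E_\zeta\Phi_\zeta$ with $\Phi_\zeta(u)=\pm\prod_{i\ge2}f_i(zuy_1^{-1}y_i)$. Here $\zeta=(\pm,z,y)$, and the random pair $(\pm,z)$ is independent of $y$. The induction hypothesis has the following consequence.

> $(*)$ Let $\Psi_\zeta$ be a product of fixed $Z$-translates of $\Phi_\zeta$ and $\bar\Phi_\zeta$, and let $f_0$ be a bounded balanced eigenfunction. Then $\mathbb E_{u,\zeta}\,f_0(u)\Psi_\zeta(u)$ is negligible.

Indeed, for fixed $(\pm,z)$ this average is $\pm\Lambda(f_0,f_2',\dots,f_k')$, where $f_i'$ is a product of $Z$-translates of $f_i$ and $\bar f_i$. If $f_i$ is an eigenfunction, so is $f_i'$.

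For $s=2$, the quantity $\|F\|_2^4$ is at most the mean, over the cosets of $Z$, of the largest modulus of a Fourier coefficient of $F$ on the coset. Since $F$ is balanced, this mean equals $\mathbb Ef_0F$ for some bounded balanced eigenfunction $f_0$. It is negligible by $(*)$.

We now pass from $s+1$ to $s+2$, for $s\ge1$. Identify each coset $o$ with $Z$, written additively. For $h\in Z^s$, choose a character $\phi_{o,h}$ maximizing the modulus of
$$\beta(o,h)=\mathbb E_{z\in o}\,\partial_hF(z)\phi_{o,h}(z).$$
Then
$$\|F\|_{s+2}^{2^{s+2}}\le\gamma:=\mathbb E_{o,h}|\beta(o,h)|^2=\mathbb E_{o,z,h}\,\overline{\beta(o,h)}\,\phi_{o,h}(z)\,\partial_hF(z).$$
The only factor of $\partial_hF(z)$ that involves all coordinates of $h$ is $F(z+\sum_eh_e)$. Expand this factor as $\mathbb E_\zeta\Phi_\zeta$ and apply (7) for fixed $o,z,\zeta$. With $\chi=\prod_\omega\mathcal C^{|\omega|}\phi_{o,h^\omega}$, we obtain
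$$\gamma^{2^s}\le\mathbb E_{o,h^0,h^1}\,|\beta(o,h^0)|\,\Big|\mathbb E_{z,\zeta}\,\chi(z)\prod_\omega\mathcal C^{|\omega|}\Phi_\zeta\Big(z+\sum_eh_e^{\omega_e}\Big)\Big|.$$

For fixed $h^0,h^1$, the cosets with $\chi\ne1$ contribute negligibly by $(*)$, with the phases absorbed into $f_0$. If $\chi=1$, then $\phi_{o,h^0}$ equals $\phi^*=\prod_{\omega\ne0}\mathcal C^{|\omega|+1}\phi_{o,h^\omega}$. The square of the total contribution of these terms is therefore at most
$$\mathbb E_{o,h^0,h^1}\big|\mathbb E_z\,\partial_{h^0}F(z)\phi^*(z)\big|^2=\mathbb E_{o,h^1,z,w}\ \mathbb E_{h^0}\ \partial_{h^0}\partial_wF(z)\,\phi^*(w).$$
Each factor of $\phi^*$ is independent of some coordinate of $h^0$. Apply (7) in $h^0$ with $K(h)=\partial_wF(z+\sum_eh_e)$, followed by Jensen's inequality. This bounds the last expression by $\|F\|_{s+1}^2$. Hence $\gamma^{2^s}$ is at most $\|F\|_{s+1}$ plus a negligible quantity, and $\|F\|_{s+2}$ is negligible. $\square$

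*Proof of Theorem 1.* Split each $f_i$ into its $Z$-average and a balanced function. Lemma 3 and $(M_{\ell-1})$ give $(M_\ell)$. Thus $(M_3)$ holds, and (3) is bounded in modulus by a negligible $\delta\ge1/n$.

Let $|R|=k$ and let $\tau$ be as in (1). Divide $\{1,\dots,n\}$ into $L$ intervals of length at most $2n/L$. Consider the intervals containing $\tau(gx)$, for $x\in R$. Their joint distribution is within $L^k\delta$, in total variation, of that of $k$ independent identically distributed intervals. In the latter distribution, two intervals coincide with probability at most $k^2/L$, and otherwise all orders are equally likely. So for $i\in R$,
$$|a^\tau_{iR}-1/k|=O_k(L^k\delta+1/L).$$
This is negligible for $L=\lceil\delta^{-1/(k+1)}\rceil$. The same bound holds for convex combinations of the matrices (1). $\square$

### 3.2 The lower bound

We first show that closeness to the Shapley value forces (3) to be small when all the functions are equal. In the next two lemmas, $G$ is any permutation group.

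**Lemma 4.** *For every bounded $f$ on $\Omega$ and every $R$ of size $k<n$,*
$$\mathbb E_g\prod_{x\in R}f(gx)=(\mathbb Ef)^k+O_k(\varepsilon_{k+1}(G)+1/n).$$

*Proof.* Write $\epsilon=\varepsilon_{k+1}(G)+1/n$. First let $f$ take values in $[0,1]$, with mean $\alpha\in(0,1)$. Choose $g\in G$, and then give the players independent arrival times. With probability $f(gx)$, the time of $x$ is uniform in $[0,\alpha]$, and otherwise it is uniform in $[\alpha,1]$. The resulting order is $G$-invariant in distribution, so it defines a monotone $G$-symmetric quasi-value.

Given $g$, player $x$ arrives by time $t$ with probability
$$t+(f(gx)-\alpha)\rho(t),\qquad\rho(t)=\min\Big(\frac t\alpha,\frac{1-t}{1-\alpha}\Big).$$
The mean of this probability over all players is $t$. Let $M$ be the last arrival time in $R$. Averaging $a_{y,R\cup\{y\}}$ over $y\notin R$ gives $\mathbb E(1-M)=\frac1{k+1}+O_k(\epsilon)$. On the other hand,
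$$\mathbb E(1-M)=\int_0^1\Pr[M\le t]\,dt=\sum_{S\subseteq R}\Big(\int_0^1t^{k-|S|}\rho(t)^{|S|}dt\Big)\,\mathbb E_g\prod_{x\in S}(f(gx)-\alpha).$$
All these integrals lie in $[0,1]$, and those for $S=\emptyset$ and $S=R$ equal $1/(k+1)$. Induction on $k$ gives $\mathbb E_g\prod_{x\in R}(f(gx)-\alpha)=O_k(\epsilon)$.

By rescaling, this estimate holds for all bounded real $f$. For $f=f_1+sf_2$ with $f_1,f_2$ real, its left side is a polynomial of degree at most $k$ in $s$. Interpolation from $s=0,\dots,k$ extends the estimate to $s=\sqrt{-1}$. Expanding $f=\alpha+(f-\alpha)$ finishes the proof. $\square$

**Lemma 5.** *(i) For a partition of $\Omega$ with part sizes $n_j$, and for $x\ne y$,*
$$\Pr_g[gx\text{ and }gy\text{ lie in one part}]=\sum_j(n_j/n)^2+O(\varepsilon_3(G)+1/n).$$
*(ii) Let $x\mapsto e_x$ be an injection of $\Omega$ into a finite vector space. For distinct $x_1,\dots,x_k$ and nonzero scalars $c_1,\dots,c_k$,*
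$$\Pr_g\Big[\sum_ic_ie_{gx_i}=0\Big]=O_k(\varepsilon_{k+1}(G)+n^{-1/2}).$$

*Proof.* For (i), let $f$ be an independent random sign on each part, and average Lemma 4.

For (ii), take a random character $\psi$ of the vector space and put $f(x)=\frac1k\sum_j\psi(c_je_x)$. By orthogonality, $\mathbb E_\psi\prod_if(gx_i)$ is nonnegative, and it is at least $k^{-k}$ when $\sum_ic_ie_{gx_i}=0$. By injectivity, $\mathbb E_\psi|\mathbb E_x\psi(c_je_x)|^2=1/n$ for each $j$, so $\mathbb E_\psi|\mathbb Ef|^k\le n^{-1/2}$. Now average Lemma 4 over $\psi$. $\square$

**Theorem 2.** *In an almost supertransitive sequence with $|G|=o(n^{124/53})$, all but finitely many groups have as their socle a Ree group ${}^2G_2(q)$ in its action on $n=q^3+1$ points. Consequently, all but finitely many members of any almost supertransitive sequence satisfy*
$$|G|\ge n(n-1)\big((n-1)^{1/3}-1\big).\tag{8}$$

*Proof.* All assertions below concern sufficiently late members of the sequence. In particular, $|G|\le n^3$. For the orders, outer automorphisms and minimal degrees of simple groups we refer to [10, Chapter 5].

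*Step 1: $G$ is primitive and has large conjugacy classes.* If $G$ were intransitive, the indicator of a smallest orbit would contradict Lemma 4 with $k=1$. A nontrivial block system would contradict Lemma 5(i), applied to two points of one block.

Let $x\ne y$ and $d=|G_xy|$. The digraph with arc set $G\cdot(x,y)$ has $nd$ arcs, and each arc meets at most $4d$ arcs. So it has a matching with at least $n/4$ arcs. Apply Lemma 5(i) to the partition into matched pairs and singletons. It shows that $1/(4d)$ is negligible, so $d\ge n^c$ for a constant $c>0$.

If $s\in G$ sends $x$ to $y\ne x$, then $G_xy=\{hsh^{-1}x:h\in G_x\}$. Hence every nonidentity conjugacy class of $G$ has at least $n^c$ elements.

*Step 2: the socle.* The socle $N$ of a primitive group is transitive and has the form $T^m$ with $T$ simple. If $T$ is abelian, then $\Omega$ is a vector space and $G$ acts affinely. A relation $x_1-x_2-x_3+x_4=0$ between four distinct points is then preserved by all of $G$, contrary to Lemma 5(ii). So $T$ is nonabelian.

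For $s\ne1$ in one factor of $N$,
$$n^c\le|s^G|\le m\,|s^{\operatorname{Aut}T}|\le m|T|,\qquad |T|^m\le n^3.$$
Since $m=O(\log n)$, we get $|T|\ge n^{c/2}$, then $m\le6/c$, and $|s^{\operatorname{Aut}T}|\ge|T|^{c/6}$.

The last inequality fails for 3-cycles in large alternating groups. It also fails for long root elements in classical groups of large rank $r$ over $\mathbb F_q$, since these have $q^{O(r)}$ images under automorphisms while $|T|\ge q^{r^2}$. By the classification of finite simple groups, $T$ is of Lie type and bounded rank. Hence
$$|G:N|\le m!\,|\operatorname{Out}T|^m=n^{o(1)}.$$
So an event that holds for all $g\in N$ does not have negligible probability in $G$.

*Step 3: $N$ is primitive.* Suppose that $N$ preserves a nontrivial system of $b$ blocks. Some factor $T$ acts nontrivially on the blocks. Since the rank is bounded, $b\ge|T|^{c'}$ for a constant $c'>0$, so $1/b$ is negligible. Two points of one block stay in a common block under all of $N$. This contradicts Lemma 5(i).

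*Step 4: $N$ is simple, with parabolic point stabilizers.* There is no nonconstant $N$-equivariant map from $\Omega$ to an $N$-module of bounded dimension over a finite field. Indeed, such a map would be injective by primitivity. The images of boundedly many points would satisfy a linear relation preserved by $N$, contrary to Lemma 5(ii).

If $m\ge2$, the factors of $N$ are commuting transitive subgroups. Then $m=2$, and $N$ acts on $\Omega=T$ by left and right multiplication. A faithful representation of $T$ of bounded dimension embeds $\Omega$ equivariantly in a space of matrices, which we have just excluded.

So $N=T$, and $H=T_x$ is maximal in $T$. If $H$ is not parabolic, Lemma 6 of the Appendix gives a vector $e$, in a module of bounded dimension, that is fixed by $H$ and not by $T$. The map $gx\mapsto ge$, $g\in T$, is again of the excluded kind.

Thus $H$ is a maximal parabolic subgroup. Since $|T|=o(n^{124/53})$, Lemma 7 of the Appendix shows that $T={}^2G_2(q)$. Its proper parabolic subgroups are the conjugates of $B$, which proves the first assertion.

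The order of this group is the right side of (8). If infinitely many members of an almost supertransitive sequence violated (8), the first assertion applied to that subsequence would give a contradiction. $\square$

## 4 Consequences

### 4.1 Examples

**Example 1.** (Projective line) The groups $PGL(2,q)$, acting on $n=q+1$ points, are almost supertransitive as $q$ runs over all prime powers. Take $U=(\mathbb F_q,+)$, $\delta_t(a)=ta$ and $\iota(a)=1/a$, so that $V=1$ and $W=a$. Only the case $\ell=1$ of Section 3.1 is needed. It applies in every characteristic, with ordinary polynomials in (6). These groups have order $n(n-1)(n-2)$. The member with $q=5$ is the exceptional supertransitive group of [11], so that exception belongs to an infinite family in which uniqueness holds approximately.

**Example 2.** (Affine and solvable groups) Large order does not suffice. The argument with four points in Step 2 shows that $\varepsilon_5(G)$ is at least an absolute positive constant for every affine group of large degree. This includes $AGL(d,2)$, which is 3-transitive and has superpolynomial order. By Lemmas 4 and 5(i), the same bound holds for intransitive and imprimitive groups. Since primitive solvable groups are affine, it holds for all solvable groups of large degree.

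### 4.2 Games with nonnegative dividends

Every game can be written uniquely as $v=\sum_R\Delta_v(R)u_R$, and the coefficients are its *Harsanyi dividends*. Definition 1 concerns only coalitions of bounded size, but it implies convergence of the whole matrix.

**Proposition 1.** *Along an almost supertransitive sequence, $\varepsilon_n(G)\to0$. If $\varphi$ is a monotone $G$-symmetric quasi-value and $v$ has nonnegative dividends, then for every player $i$,*
$$|\varphi_i(v)-\mathrm{Sh}_i(v)|\le\varepsilon_n(G)\,v(\Omega).$$
*If in addition $\Delta_v(R)=0$ for $|R|>k$, then $|\varphi_i(v)-\mathrm{Sh}_i(v)|\le k\,\varepsilon_k(G)\,\mathrm{Sh}_i(v)$.*

*Proof.* By (1), $0\le a_{iR}\le a_{iR'}$ whenever $i\in R'\subseteq R$. So for $|R|>k$, both $a_{iR}$ and $1/|R|$ lie in $[0,\,1/k+\varepsilon_k(G)]$. Thus $\varepsilon_n(G)\le1/k+\varepsilon_k(G)$ for each $k$, which gives the limit. The two estimates follow from
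$$\varphi_i(v)-\mathrm{Sh}_i(v)=\sum_{R\ni i}\Delta_v(R)\big(a_{iR}-1/|R|\big),$$
together with $v(\Omega)=\sum_R\Delta_v(R)$ and $\mathrm{Sh}_i(v)=\sum_{R\ni i}\Delta_v(R)/|R|$. $\square$

In particular, start from any order of $n=q^3+1$ players and average the marginal contributions over its roughly $n^{7/3}$ images under the Ree group. For fixed $k$, this gives every player the Shapley value up to a polynomially small relative error, simultaneously in all games with nonnegative dividends supported on coalitions of size at most $k$.

## 5 Appendix

Let $T$ be a sufficiently large finite simple group of Lie type and bounded rank. Write $T=(\mathbf G^\sigma)'$, where $\mathbf G$ is a simple adjoint algebraic group over $\overline{\mathbb F}_p$ and $\sigma$ is a Steinberg endomorphism in standard form. Fix an embedding $\mathbf G\le SL_d$ defined over $\mathbb Z$. In this section, "bounded" means bounded in terms of the rank. The *complexity* of a closed subgroup is the least $D$ such that the subgroup is defined by polynomials of degree at most $D$.

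We use four known results.

1. A finite subgroup $H\le\mathbf G$ either lies in a proper closed subgroup of bounded complexity, or satisfies $(\mathbf G^F)'\le H\le\mathbf G^F$ for some Steinberg endomorphism $F$ [13, Theorem 0.5].
2. If $T$ is large in terms of $D$ and the rank, it lies in no proper closed subgroup of complexity at most $D$ [4, Section 5].
3. The normalizer of a nontrivial connected unipotent $\sigma$-stable subgroup lies in a proper $\sigma$-stable parabolic subgroup [3].
4. If the identity component of a closed subgroup $\mathbf M$ is reductive, then $\mathbf G/\mathbf M$ is affine [17].

**Lemma 6.** *If $H$ is a maximal subgroup of $T$ that is not parabolic, then some $T$-module of bounded dimension over a finite field has a vector fixed by $H$ and not by $T$.*

*Proof.* It suffices to find the module over $\overline{\mathbb F}_p$, because finitely many matrices and vectors are defined over a finite subfield.

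Suppose first that $(\mathbf G^F)'\le H\le\mathbf G^F$. Let $g\in T$ act on $d\times d$ matrices by $X\mapsto gXF(g)^{-1}$. The identity matrix is fixed by $H$. If it were fixed by $T$, we would have $T=T'\le(\mathbf G^F)'\le H$, which is false.

Otherwise, by result 1, $H$ lies in a proper closed subgroup $\mathbf M_0$ of bounded complexity. Put $\mathbf M=\bigcap_{j\ge0}\sigma^{-j}(\mathbf M_0)$. This group contains $H$ and is $\sigma$-stable. Each $\sigma^j$ is an entrywise field automorphism composed with a graph automorphism or special isogeny of bounded degree. Field automorphisms preserve complexity, so $\mathbf M$ has bounded complexity.

If $\mathbf M$ had a nontrivial unipotent radical, result 3 and maximality would make $H$ parabolic. So its identity component is reductive. By result 4, some nonconstant regular function on $\mathbf G$ is invariant under right translation by $\mathbf M$.

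The degree of this function can be bounded. If not, fix the root system and the complexity, and take a sequence of such subgroups $\mathbf M_i$ with no nonconstant invariant of degree at most $i$. Their ultraproduct is a proper closed subgroup over an algebraically closed field. An infinite closed normal unipotent subgroup of it would give one in almost every $\mathbf M_i$, by Łoś's theorem. Hence its identity component is reductive, and it has a nonconstant invariant of some finite degree. By Łoś's theorem again, almost every $\mathbf M_i$ has one of that degree, a contradiction.

We thus have an $H$-fixed nonconstant function in the module of regular functions of bounded degree. Its stabilizer in $\mathbf G$ is proper and has bounded complexity, so it does not contain $T$, by result 2. $\square$

**Lemma 7.** *If $T$ is not of type ${}^2G_2$ and has a maximal parabolic subgroup of index $n$, then $|T|\ge c\,n^{124/53}$, where $c>0$ depends only on the rank.*

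*Proof.* The corresponding Levi subgroup $\mathbf L\le\mathbf G$ is obtained by deleting one $\sigma$-orbit of nodes from the Dynkin diagram. Up to bounded factors,
$$|T|=Q^{\dim\mathbf G},\qquad n=Q^{(\dim\mathbf G-\dim\mathbf L)/2}.$$
Here $Q$ is the field parameter, or its square root for the Suzuki and Ree families. It therefore suffices to show that $\dim\mathbf L/\dim\mathbf G\ge9/62$.

In type $A$, the Levi subgroup has at most three diagonal blocks, and the ratio is at least $1/4$. In the orthogonal and symplectic types, $\mathbf L$ is isogenous to the product of $GL_j$, $j\ge1$, with an orthogonal or symplectic group of degree $e\ge0$. Then
$$\dim\mathbf G-\dim\mathbf L\le2je+j(j+1)\le5j^2+e(e-1)\le5\dim\mathbf L,$$
so the ratio is at least $1/6$. For the remaining types, the Dynkin diagrams give the following values.

| Type | ${}^2B_2$ | ${}^2G_2$ | $G_2$ | ${}^3D_4$ | $F_4$ | ${}^2F_4$ | $E_6$ | ${}^2E_6$ | $E_7$ | $E_8$ |
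|---|---|---|---|---|---|---|---|---|---|---|
| $\dim\mathbf G$ | 10 | 14 | 14 | 28 | 52 | 52 | 78 | 78 | 133 | 248 |
| least $\dim\mathbf L$ | 2 | 2 | 4 | 6 | 12 | 8 | 20 | 16 | 27 | 36 |

Apart from ${}^2G_2$, the least ratio is $36/248=9/62$. $\square$
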